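# A Short Proof of the Neural Network Lower Bounds for the MMSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound for the minimum mean-square error (MMSE) certifies that no adversary can accurately reconstruct a private variable from released data. Diaz, Kairouz and Sankar obtained such a bound from the training loss of a two-layer neural network and the Barron constant of the conditional expectation. We give a short, self-contained proof of their theorem, with a smaller error term and for all network sizes at once. The proof fixes the sample, averages the training loss over a random network, and applies Hoeffding's inequality to the conditional expectation itself. It does not invoke Barron's approximation theorem. We also give short proofs of their two estimates for the Barron constant under the additive Gaussian mechanism, and remove the logarithmic factors from both.

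## I. Introduction

Suppose that a variable $X\in\mathbb R^d$ is released while a correlated variable $Y\in[-1,1]$ is meant to stay private. The MMSE of $Y$ given $X$ is the square-loss of the best possible adversary, so a privacy guarantee amounts to a lower bound for it [2]. An auditor, however, has only $n$ samples and a limited model, such as a two-layer network with $k$ neurons.

The main theorem of Diaz, Kairouz and Sankar [1, Theorem 1] compares the auditor with the adversary. It states that, with probability at least $1-\delta$, the optimal training loss exceeds the MMSE by at most

$$
2(1+C_\eta)^2\sqrt{\frac{2\log(1/\delta)}{n}}+\frac{4C_\eta^2}{k}+\frac{8C_\eta}{\sqrt k},\tag{1}
$$

where $C_\eta$ is the Barron constant of $\eta(x)=\mathbb E[Y|X=x]$. Their proof takes from Barron's theorem [3] a network that is close to $\eta$ in $L^2(P_X)$ and has controlled coefficients. It then bounds this network uniformly, shows that its empirical loss concentrates, and compares its expected loss with that of $\eta$.

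In this work we make the comparison on the sample instead. We construct a random function with mean $\eta$ and variance essentially at most $C_\eta^2/k$ at every point, and apply the bias–variance identity. No approximant has to be selected or bounded, and the expected loss of a network never appears. The argument replaces (1) by the smaller quantity

$$
2\sqrt{\frac{2\log(1/\delta)}{n}}+\frac{C_\eta^2}{k}.
$$

The complete proof consists of Lemma 1 and the few lines following Theorem 1.

To apply the theorem one needs to estimate the Barron constant. For the Gaussian mechanism this is done in [1, Theorems 5 and 6], through two long appendices on derivatives of order up to three. We obtain stronger estimates from two derivatives, in about half a page each.

Section II contains the definitions. Section III proves the main theorem and its variant for the hyperbolic tangent output [1, Theorem 2]. Section IV recalls a classical Fourier inequality, which Section V applies to the Gaussian mechanism. Section VI concludes.

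**Related Work.** The closest later work we know of is by Welfert, Stromberg, Diaz and Sankar [4]. For a general class of $[0,1]$-valued predictors, they use orthogonality to identify the approximation error with a squared $L^2$ distance. This observation already disposes of the last term of (1). Their argument still passes through a population approximant and leaves its error to be estimated, so deriving (1) along their lines requires Barron's theorem with its coefficient bounds.

Our ingredients are classical, and the contribution lies in how they are combined.

- Writing a function as a mixture of thresholds is Barron's idea [3], [5]. Direct integral formulas like the one in Lemma 1 appear in Klusowski and Barron [6] and in Telgarsky's notes [7]. The constant $C^2/k$ for sign units is recorded in [8].
- Sampling from the mixture is Maurey's method [9].
- Comparing a $k$-term fit with a mixture in the empirical norm is standard in regression. Barron, Cohen, Dahmen and DeVore [10, Theorem 2.3] prove an inequality of the same type as (7) below by a greedy induction.
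- Lemma 2 is the Carlson–Beurling inequality [11], [12], with Hardy's proof [13]. Barron [3, Sec. IX] uses the same device for Sobolev functions.
- The formulas for the derivatives in Appendix A are those of Tweedie and of Hatsell and Nolte; see [14].

**Notation.** We write $|x|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q(\mathbb R)$, and $\bar p=1-p$. The Fourier transform is $\hat h(\omega)=(2\pi)^{-1/2}\int h(x)e^{-\mathrm i\omega x}\,dx$. The centered Gaussian density of variance $\sigma^2$ is $K_\sigma$.

## II. Problem Setting and Preliminaries

This section fixes the setting, which is that of [1].

### A. Neural Network-based MMSE Estimation

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y\in[-1,1]$. Put $\eta(x)=\mathbb E[Y|X=x]$ and

$$
\mathrm{mmse}(Y|X)=\mathbb E[(Y-\eta(X))^2],\qquad \hat L_n(h)=\frac1n\sum_{i=1}^n(Y_i-h(X_i))^2 .
$$

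Fix a measurable $\phi:\mathbb R\to[-1,1]$ with $\phi(z)\to\pm1$ as $z\to\pm\infty$. The class $\mathcal H_k^\phi$ consists of the functions $c_0+\sum_{l=1}^kc_l\phi(a_l\cdot x+b_l)$ with $a_l\in\mathbb R^d$ and $b_l,c_l\in\mathbb R$. The two estimators are

$$
\mathrm{mmse}_{k,n}(Y|X)=\inf_{h\in\mathcal H_k^\phi}\hat L_n(h),\qquad
\mathrm{mmse}^*_{k,n}(Y|X)=\inf_{h\in\mathcal H_k^\phi}\hat L_n(\tanh\circ h).
$$

Both losses are continuous functions of the $n$ numbers $h(X_i)$. Hence *neither infimum changes if we also admit pointwise limits of functions in $\mathcal H_k^\phi$.*

### B. The Barron Constant

Let $B\subset\mathbb R^d$ be bounded with $0\in B$, and put $|\omega|_B=\sup_{x\in B}|\omega\cdot x|$. A function $h:B\to\mathbb R$ belongs to $\Gamma_B$ if

$$
h(x)=h(0)+\int(e^{\mathrm i\omega\cdot x}-1)\,\hat H(d\omega),\qquad x\in B,\tag{2}
$$

for some $\hat H(d\omega)=e^{\mathrm i\beta(\omega)}|\hat H|(d\omega)$ on $\mathbb R^d\setminus\{0\}$ with $\int|\omega|\,|\hat H|(d\omega)<\infty$. The total mass of $|\hat H|$ may be infinite. The Barron constant $C_h$ is the infimum of $\int|\omega|_B\,|\hat H|(d\omega)$ over all such representations.

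### C. Hoeffding's Inequality

Let $\delta\in(0,1)$. Hoeffding's inequality [15] says that, with probability at least $1-\delta$, the average of $n$ i.i.d. variables in $[0,b]$ exceeds its mean by at most $b\sqrt{\log(1/\delta)/(2n)}$. Since $(Y-\eta(X))^2\in[0,4]$, the event

$$
\hat L_n(\eta)\le\mathrm{mmse}(Y|X)+2\sqrt{\frac{2\log(1/\delta)}n}\tag{3}
$$

has probability at least $1-\delta$. This event does not depend on $k$ or $\phi$.

## III. MMSE Lower Bounds

Both bounds in this section come from the following random network.

**Lemma 1.** *Let $h\in\Gamma_B$, $C>C_h$ and $k\in\mathbb N$. There is a random function $G$, each realization of which is a pointwise limit of functions in $\mathcal H_k^\phi$, such that*

$$
\mathbb E\,G(x)=h(x)\quad\text{and}\quad\operatorname{Var}G(x)\le C^2/k\qquad\text{for every }x\in B.\tag{4}
$$

*Proof.* Choose $\hat H$ in (2) with $V:=\int|\omega|_B\,|\hat H|(d\omega)\le C$. If $V=0$, then $h$ is constant and we take $G=h(0)$. Otherwise, draw $\omega$ from the law $|\omega|_B|\hat H|(d\omega)/V$, then draw $T$ uniformly from $[-|\omega|_B,|\omega|_B]$, and set $c=-V\sin(T+\beta(\omega))$.

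Let $s(z)=\lim_{m\to\infty}\phi(mz)$. Thus $|s|\le1$, and $s(z)$ is the sign of $z$ when $z\ne0$. For $x\in B$,

$$
e^{\mathrm i\omega\cdot x}-1=\int_0^{\omega\cdot x}\mathrm ie^{\mathrm it}\,dt=\frac12\int_{-|\omega|_B}^{|\omega|_B}\mathrm ie^{\mathrm it}\,[s(\omega\cdot x-t)-s(-t)]\,dt .
$$

Integrate against $\hat H$ and take real parts. On $\{|t|\le|\omega|_B\}$, the measure $\frac12\,dt\,|\hat H|(d\omega)$ is $V$ times the law of $(\omega,T)$. Therefore

$$
h(x)=c_0+\mathbb E[c\,s(\omega\cdot x-T)],\qquad c_0:=h(0)-\mathbb E[c\,s(-T)].\tag{5}
$$

Take $k$ independent copies $(\omega_l,T_l,c_l)$ of $(\omega,T,c)$ and put

$$
G(x)=c_0+\frac1k\sum_{l=1}^kc_l\,s(\omega_l\cdot x-T_l).
$$

Then (4) follows from (5) and $|c|\le C$. Replacing $s(z)$ by $\phi(mz)$ gives functions in $\mathcal H_k^\phi$ that converge to $G$ at every point. ∎

### A. Output Activation Function: Identity

The error term below is at most (1), so the next theorem contains [1, Theorem 1].

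**Theorem 1.** *Suppose that $Y\in[-1,1]$, $X\in B$ almost surely, and $\eta\in\Gamma_B$. With probability at least $1-\delta$, for all $k\in\mathbb N$,*

$$
\mathrm{mmse}_{k,n}(Y|X)-2\sqrt{\frac{2\log(1/\delta)}n}-\frac{C_\eta^2}{k}\le\mathrm{mmse}(Y|X).\tag{6}
$$

*Proof.* Fix a sample with all $X_i\in B$, and take $G$ from Lemma 1 with $h=\eta$. By Section II-A, every realization satisfies $\mathrm{mmse}_{k,n}(Y|X)\le\hat L_n(G)$. Averaging over $G$ alone gives

$$
\mathrm{mmse}_{k,n}(Y|X)\le\hat L_n(\eta)+\frac1n\sum_{i=1}^n\operatorname{Var}G(X_i)\le\hat L_n(\eta)+\frac{C^2}k.\tag{7}
$$

Let $C\downarrow C_\eta$ and apply (3). ∎

### B. Output Activation Function: Hyperbolic Tangent

Suppose that $Y\in\{\pm1\}$, $p=\mathbb P(Y=1)$, and $X$ has conditional densities $f_\pm$ that are positive on $B$. Bayes' rule gives $\eta=\tanh\circ\,\theta$ with $\theta=\frac12\log\frac{pf_+}{\bar pf_-}$. The next theorem therefore contains [1, Theorem 2], which has $4C_\theta^2/k+8C_\theta/\sqrt k$ in place of $4C_\theta^2/(3k)$.

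**Theorem 2.** *Suppose that $Y\in[-1,1]$, $X\in B$ almost surely, and $\eta=\tanh\circ\,\theta$ with $\theta\in\Gamma_B$. With probability at least $1-\delta$, for all $k\in\mathbb N$,*

$$
\mathrm{mmse}^*_{k,n}(Y|X)-2\sqrt{\frac{2\log(1/\delta)}n}-\frac{4C_\theta^2}{3k}\le\mathrm{mmse}(Y|X).
$$

*Proof.* For $|y|\le1$, let $\ell(u)=(y-\tanh u)^2$. With $t=\tanh u$,

$$
\ell''(u)=2(1-t^2)(1+2yt-3t^2)\le2(1+y^2/3)\le8/3 .
$$

Hence $\ell(v)\le\ell(u)+\ell'(u)(v-u)+\frac43(v-u)^2$. Fix the sample, take $G$ from Lemma 1 with $h=\theta$, and use this inequality with $y=Y_i$, $u=\theta(X_i)$ and $v=G(X_i)$. The linear term has mean zero, so averaging over $G$ gives

$$
\mathrm{mmse}^*_{k,n}(Y|X)\le\mathbb E_G\,\hat L_n(\tanh\circ\,G)\le\hat L_n(\eta)+\frac{4C^2}{3k}.
$$

Let $C\downarrow C_\theta$ and apply (3). ∎

## IV. A General Bound for the Barron Constant

We now turn to estimating the Barron constant when $d=1$. For a continuously differentiable $h:\mathbb R\to\mathbb R$ with $h'\in L^1$, define

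$$
C_h^{\mathbb R}=\frac1{\sqrt{2\pi}}\,\|\widehat{h'}\|_1 .
$$

This is the quantity estimated in [1, Secs. IV-A and V], where it is also denoted by $C_h$. If it is finite, integrating the inversion formula for $h'$ gives (2) with $\hat H(d\omega)=\widehat{h'}(\omega)\,d\omega/(\mathrm i\omega\sqrt{2\pi})$. The restriction of $h$ to $[-r,r]$ then has Barron constant at most $rC_h^{\mathbb R}$.

**Lemma 2 (Carlson–Beurling).** *If $h$ is of class $C^2$, $h'\in L^1\cap L^2$ and $h''\in L^2$, then*

$$
C_h^{\mathbb R}\le\sqrt{\|h'\|_2\,\|h''\|_2}.
$$

*Proof.* For $\tau>0$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$
\|\widehat{h'}\|_1^2\le\int\frac{d\omega}{\tau^2+\omega^2}\int(\tau^2+\omega^2)|\widehat{h'}(\omega)|^2\,d\omega=\pi\left(\tau\|h'\|_2^2+\tau^{-1}\|h''\|_2^2\right).
$$

The infimum of the right side over $\tau$ is $2\pi\|h'\|_2\|h''\|_2$. ∎

## V. Additive Gaussian Mechanism

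In this section $Y\in\{\pm1\}$ with $p=\mathbb P(Y=1)\in(0,1)$, and $X\in\mathbb R$ has conditional laws $P_\pm$. These laws need not have densities. The mechanism adds independent Gaussian noise of variance $\sigma^2$ to $X$, which produces the conditional densities $f_\pm^\sigma=P_\pm*K_\sigma$.

Outputs outside $[-r,r]$ are then either discarded or replaced by uniform points of $[-r,r]$. In each case [1] describes the result using two positive constants $\lambda_\pm$. Our estimates hold for arbitrary $\lambda_\pm>0$.

### A. Extreme Values Truncation

When extreme outputs are discarded, the conditional expectation is the restriction to $[-r,r]$ of

$$
\eta^\sigma=\frac{\lambda_+f_+^\sigma-\lambda_-f_-^\sigma}{\lambda_+f_+^\sigma+\lambda_-f_-^\sigma}.
$$

Following [1], put

$$
M_\alpha=\int|x|^\alpha\frac{\lambda_+f_+^\sigma\,\lambda_-f_-^\sigma}{(\lambda_+f_+^\sigma+\lambda_-f_-^\sigma)^2}\,dx=\frac14\int|x|^\alpha\left(1-\eta^\sigma(x)^2\right)dx .
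$$

**Theorem 3.** *If $P_\pm$ are supported on $[-1,1]$, $\sigma>0$ and $M_0<\infty$, then*

$$
C^{\mathbb R}_{\eta^\sigma}\le\min\left\{\frac{2\sqrt{10}\,M_0}{\sigma^4},\ \frac{\sqrt{10M_0}}{\sigma^3}\right\}.
$$

The proof is in Appendix A. Appendix C checks that the first bound implies both assertions of [1, Theorem 5].

The second bound is useful for small noise. When the $M_\alpha$ stay bounded as $\sigma\to0$, the estimate in [1] is $O(\sigma^{-4}\log(1/\sigma))$, and its optimality is left open there. Theorem 3 improves it to $O(\sigma^{-3})$. For separated classes we get more, as also shown in Appendix A.

**Corollary 1.** *Let $\gamma\in(0,1]$. If $P_+$ is supported on $[\gamma,1]$ and $P_-$ on $[-1,-\gamma]$, then $C^{\mathbb R}_{\eta^\sigma}\le\sqrt{5/\gamma}\,\sigma^{-2}$ for every $\sigma>0$.*

For $X=Y$ uniform on $\{\pm1\}$, the exact value is $\sigma^{-2}$ [1, Proposition 2]. The order in Corollary 1 is thus optimal for both large and small noise.

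### B. Extreme Values Randomization

When extreme outputs are resampled, the function $\theta$ of Theorem 2 is the restriction to $[-r,r]$ of

$$
\theta^\sigma=\frac12\log\frac{pf_+^\sigma+\lambda_+}{\bar pf_-^\sigma+\lambda_-}.
$$

Put $\Lambda_\alpha=(p/\lambda_+)^\alpha+(\bar p/\lambda_-)^\alpha$.

**Theorem 4.** *For all laws $P_\pm$ and every $\sigma>0$,*

$$
C^{\mathbb R}_{\theta^\sigma}\le\frac{\Lambda_1}{4\sigma^2}.
$$

The proof is in Appendix B. Appendix C checks that this bound implies both assertions of [1, Theorem 6].

## VI. Summary and Final Remarks

We have proved Theorems 1, 2, 5 and 6 of [1] in stronger forms. The MMSE bounds follow from one random network and one application of Hoeffding's inequality. The Gaussian estimates follow from Lemma 2, which makes the $L^1$ bounds of [1, Theorems 3 and 4] unnecessary for this purpose. We have not revisited those bounds or the algorithmic part of [1]. As in that paper, the guarantees concern the exact infimum of the training loss.

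When $d=1$ and $B=[-r,r]$, the Fourier transform can be avoided altogether. For $h$ of class $C^1$, formula (5) holds with $\omega=1$, $T$ uniform on $[-r,r]$ and $c=rh'(T)$. Thus $C_\eta$ may be replaced in (6) by $r\sup_B|\eta'|$. Under truncation, (8) below bounds this by $r/\sigma^2$ for all laws $P_\pm$ on $[-1,1]$, so the auditor does not need to know $M_0$.

## Appendix A. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $f_\pm^\sigma=K_\sigma e^{\kappa_\pm}$, where

$$
\kappa_\pm(x)=\log\int e^{(xu-u^2/2)/\sigma^2}P_\pm(du).
$$

Then $\eta:=\eta^\sigma=\tanh\circ\,\vartheta$, with $\vartheta=\frac12\left(\kappa_+-\kappa_-+\log(\lambda_+/\lambda_-)\right)$.

Differentiation under the integral shows that $\sigma^2\kappa_\pm'(x)$ and $\sigma^4\kappa_\pm''(x)$ are the mean and variance of the probability measure proportional to $e^{(xu-u^2/2)/\sigma^2}P_\pm(du)$. This measure is supported on $[-1,1]$, so its mean lies in $[-1,1]$ and its variance in $[0,1]$. Hence $|\vartheta'|\le\sigma^{-2}$ and $|\vartheta''|\le\frac12\sigma^{-4}$.

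Let $w=1-\eta^2$, so that $\|w\|_1=4M_0$. From $\eta'=\vartheta'w$, $w'=-2\eta\eta'$ and $\eta''=\vartheta''w+\vartheta'w'$, we get

$$
|\eta'|\le\frac w{\sigma^2},\qquad|w'|\le\frac{2w}{\sigma^2},\qquad|\eta''|\le\frac{5w}{2\sigma^4}.\tag{8}
$$

Since $w$ is bounded and integrable, Lemma 2 applies and gives

$$
(C_\eta^{\mathbb R})^2\le\frac{5}{2\sigma^6}\|w\|_2^2\le\frac{10M_0}{\sigma^6}\|w\|_\infty .
$$

The second bound follows from $w\le1$. For the first, note that the integrable function $w$ tends to $0$ along a sequence at each end of the line. Therefore $\|w\|_\infty\le\frac12\|w'\|_1\le4M_0/\sigma^2$, by (8). ∎

*Proof of Corollary 1.* The two means above now differ by at least $2\gamma$, so $\vartheta'\ge\gamma/\sigma^2$. Thus $2\ge\int\eta'=\int\vartheta'w\ge4\gamma M_0/\sigma^2$. Insert $M_0\le\sigma^2/(2\gamma)$ in the second bound of Theorem 3. ∎

## Appendix B. Proof of Theorem 4

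Let $P$ be a probability law and $a>0$. Put $f=P*K_\sigma$ and $\psi=\log(1+af)$. Then

$$
\psi'=\frac{af'}{1+af},\qquad\psi''+(\psi')^2=\frac{af''}{1+af}.
$$

The denominators are at least $1$, and $\|f^{(j)}\|_q\le\|K_\sigma^{(j)}\|_q$ by Minkowski's inequality. Hence $\psi'$ and $\psi''$ lie in $L^q$ for all $1\le q\le\infty$, and $\|\psi'\|_2\le a\|K_\sigma'\|_2$.

By dominated convergence $f'$ vanishes at infinity, and so does $\psi'$. It follows that $\int\psi''(\psi')^2=\frac13\int((\psi')^3)'=0$, a cancellation familiar from the Miura transform. Thus $\psi''$ and $(\psi')^2$ are orthogonal, and

$$
\|\psi''\|_2\le\|\psi''+(\psi')^2\|_2\le a\|K_\sigma''\|_2 .
$$

By Plancherel's theorem, $\|K_\sigma^{(j)}\|_2^2=\frac1{2\pi}\int\omega^{2j}e^{-\sigma^2\omega^2}d\omega$. This equals $1/(4\sqrt\pi\sigma^3)$ for $j=1$ and $3/(8\sqrt\pi\sigma^5)$ for $j=2$. Lemma 2 yields

$$
C_\psi^{\mathbb R}\le\left(\frac3{32\pi}\right)^{1/4}\frac a{\sigma^2}\le\frac a{2\sigma^2}.
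$$

Up to an additive constant, $\theta^\sigma=\frac12(\psi_+-\psi_-)$, where $\psi_\pm$ correspond to $(P,a)=(P_+,p/\lambda_+)$ and $(P_-,\bar p/\lambda_-)$. The triangle inequality completes the proof. ∎

## Appendix C. Comparison with the Estimates in [1]

Let $A=2\sqrt2/\sqrt\pi>1$. We use the inequality $1/e+u\log u\ge0$ for $u>0$.

*Truncation.* Put $u=8M_0/\sigma^4$ and $M=M_0\left(64M_2+176M_1+(136+48\sigma^2)M_0\right)$. The two upper bounds in [1, Theorem 5] are

$$
\frac Ae+Au\left(1+\frac12\log\frac M{\sigma^8}\right)\quad\text{and}\quad Au\left(1+\frac12\log\left(\frac{M_2+3M_1}{M_0}+3+\sigma^2\right)\right),
$$

the second being asserted for $u\le1/e$. There is nothing to prove if $M_0=\infty$. Otherwise the first expression is at least $Au$ because $M/\sigma^8\ge u^2$, and the second is at least $Au$ because its logarithm is positive. Theorem 3 gives $C^{\mathbb R}_{\eta^\sigma}\le u\le Au$.

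*Randomization.* Put

$$
N_1=\frac{\Lambda_1}{\sqrt{2\pi}\sigma},\qquad N_2=\frac{\Lambda_1}{\sigma^2}+\frac{\Lambda_2}{8\sqrt\pi\sigma^3},\qquad N_3=\frac{5\Lambda_1}{\sqrt{2\pi}\sigma^3}+\frac{3\sqrt3\Lambda_2}{8\sqrt{2\pi}\sigma^4}+\frac{\sqrt2\Lambda_3}{9\pi^{3/2}\sigma^5}.
$$

The two upper bounds in [1, Theorem 6] are

$$
\frac Ae+AN_2\left(1+\frac12\log(N_1N_3)\right)\quad\text{and}\quad AN_2\left(1+\frac12\log\frac{N_1N_3}{N_2^2}\right),
$$

the second being asserted for $N_2\le1/e$. The first exceeds the second by $A(1/e+N_2\log N_2)\ge0$, so it suffices to treat the second.

Expand $N_1N_3$ and $N_2^2$ into terms in $\sigma^{-4}$, $\sigma^{-5}$ and $\sigma^{-6}$. The ratios of corresponding terms are

$$
\frac5{2\pi},\qquad\frac{3\sqrt3}{4\sqrt\pi},\qquad\frac{64}{9\pi}\cdot\frac{\Lambda_1\Lambda_3}{\Lambda_2^2}.
$$

All three exceed $1/e$, since $\Lambda_1\Lambda_3\ge\Lambda_2^2$ by the Cauchy–Schwarz inequality. The second expression is therefore at least $AN_2/2\ge\Lambda_1/(4\sigma^2)$, which is the bound of Theorem 4.
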